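# Failure Rate Estimates with Mean Square Error of Order 1/n: Kernels Outside L² and a Sharp Tail Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singpurwalla and Wong estimated an integrable failure rate with the sinc kernel, aiming at a mean square error of order $1/n$. The classical route to that rate is closed, because the Fourier transform of a nonzero failure rate can vanish only on a null set. We show that a null set is enough. We construct a bounded kernel and a closed null set $E$ such that the kernel estimator has mean square error $O(1/n)$, uniformly in age, on the infinite-dimensional class of integrable failure rates whose transforms vanish on $E$.

We also find the limits of this phenomenon. For $0\le\alpha<1$ and $0<\gamma<1$, a bounded kernel of size $O(|x|^{-\alpha})$ can reproduce, on the whole line, some nonzero failure rate with a Weibull-type tail of index $\gamma$ if and only if $(1-\alpha)(1-\gamma)>1/2$. The index $1/2$ is critical for all estimators. If a class defined by a bound on the modulus of the transform has a nonzero member with that tail, then $n$ times its minimax error tends to infinity at every positive age.

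## 1. Introduction and Summary

Singpurwalla and Wong (1980), referred to below as SW, estimate an integrable failure rate $h$ by inverting a truncated estimate of its Fourier transform $\Phi_h$. This amounts to using the sinc kernel, which is in $L^2$ but not in $L^1$. Their benchmark for the mean square error (MSE) is the ideal rate $n^{-1}$. When $|\Phi_h(t)|$ decreases like $|t|^{-p}$, $p>1$, they obtain $n^{-1+1/(2p-1)}$. When it decreases like $\exp(-\rho|t|^r)$, their bandwidth gives $(\log n)^{1/r}/n$, which is stated there as $\log n/n$. We ask whether *any* bound on $|\Phi_h|$ permits the ideal rate.

For densities on the whole line the answer is known. The rate $n^{-1}$ is attained when the transform has bounded support [Davis (1977), Ibragimov and Khasminskii (1982)]. Chacón, Montanero and Nogales (2007) discuss the converse for $L^2$ kernels and integrated error. Sain and Scott (2002) obtain $n^{-1}$ at individual points, but their bandwidths depend on the point and on the unknown density. For censored lifetimes, Berg, Politis, Suaray and Zeng (2020) obtain rates close to $n^{-1}$ with flat-top kernels.

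A failure rate vanishes on a half-line, so its transform is either identically zero or nonzero almost everywhere. The classical results therefore give no example, and one might expect that none exists. We prove the following.

1. There is a closed null set $E$ such that a single bounded kernel has MSE $O(n^{-1})$, at all ages, whenever $\Phi_h=0$ on $E$. This kernel is a small uniform perturbation of a sinc kernel of fixed bandwidth. It can be placed in $L^q$ for any prescribed $q>2$, but not in $L^2$ (Section 3).
2. There are many such failure rates. One of them agrees with the first example of SW up to any prescribed age, and stays within a factor $1\pm\varepsilon$ of it afterwards (Sections 4 and 6.1).
3. The decay exponent $\alpha$ of the kernel and the tail index $\gamma$ of the failure rate are subject to the exact condition $(1-\alpha)(1-\gamma)>1/2$ (Theorem 6.1).
4. No estimator attains $n^{-1}$ uniformly over a class $\{|\Phi_h|\le M\}$ that has a nonzero member with a tail of index $1/2$. This covers every nontrivial class with a monotone bound $M$ (Section 5).

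Our tools come from harmonic analysis. Random Cantor sets carrying measures with decaying transforms go back to Salem (1951); Łaba and Pramanik (2009) give a version by random selection of subintervals. Such measures yield decaying solutions $U$ of $U*h=0$. The restriction that the size of the zero set places on $U$ goes back to Beurling (1951); see Le Manach (2017) for later work. Zero sets of smooth one-sided transforms were studied by Carleson (1952) and, for Gevrey classes, by Hruščev (1977), and we borrow from that subject the use of $e^{-\psi}$ to create zeros.

Here we have to solve $K*h=h$. This calls for a singular measure that imitates Lebesgue measure at all high frequencies, while its support remains a zero set for a function that is both one-sided and nonnegative.

## 2. Preliminaries: Reproducing Kernels and Minimax Error

Let $L^1_+$ be the space of integrable complex functions on $\mathbb R$ that vanish on $(-\infty,0)$, and write $\Phi_u(z)=\int e^{izx}u(x)\,dx$. By a theorem of Paley and Wiener (1934),

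$$\int \frac{\big|\log|\Phi_u(t)|\big|}{1+t^2}\,dt<\infty\qquad\text{for every nonzero }u\in L^1_+ .\tag{2.1}$$

Except in Section 3.1, a *failure rate* is a continuous nonnegative member $h$ of $L^1_+$. Put $H(x)=\int_0^xh$ and $\Lambda=H(\infty)$. We observe $n$ independent lifetimes with $P(X>x)=e^{-H(x)}$. As in SW, integrability makes this a subdistribution: $X=\infty$ with probability $e^{-\Lambda}$.

A *kernel* is a bounded, symmetric, measurable real function $K$. Its estimator is that of Watson and Leadbetter (1964), with the bandwidth fixed at one:

$$\hat h(n,x)=\sum_{j:\,X_{(j)}<\infty}\frac{K(X_{(j)}-x)}{n-j+1}.\tag{2.2}$$

The letters $c$ and $C$ denote positive constants that may change from line to line.

**Definition 2.1.** A kernel has *decay* $\alpha$ if $|K(x)|\le C(1+|x|)^{-\alpha}$. It *reproduces* $h$ if $K*h=h$ on $\mathbb R$. A failure rate has a *tail of index* $\gamma$ if $\int_0^\infty e^{\lambda x^\gamma}h(x)\,dx<\infty$ for some $\lambda>0$.

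**Definition 2.2.** For $M:\mathbb R\to[0,\infty)$, let $\mathcal C(M)$ be the class of failure rates with $|\Phi_h(t)|\le M(t)$ for all $t$. Its minimax error at $x_0$ is

$$R_n(M,x_0)=\inf_{T_n}\ \sup_{h\in\mathcal C(M)}\mathbb E\,[T_n-h(x_0)]^2 ,$$

where the infimum is over all estimators.

**Lemma 2.3.** *For every kernel $K$, every failure rate $h$ and every $x$,*

$$\big(\mathbb E[\hat h(n,x)-K*h(x)]^2\big)^{1/2}\le\|K\|_\infty\Big\{\Big(\frac{2(e^\Lambda-1)}{n+1}\Big)^{1/2}+\Lambda(1-e^{-\Lambda})^{n/2}\Big\}.$$

*Proof.* Let $N(u)$ count the failures up to $u$, and let $Y(u)$ count the lifetimes that are at least $u$. Then $\hat h(n,x)-K*h(x)$ equals

$$\int K(u-x)\frac{1\{Y(u)>0\}}{Y(u)}\,\{dN(u)-Y(u)h(u)\,du\}-\int K(u-x)1\{Y(u)=0\}h(u)\,du .$$

The first term is a martingale integral, with second moment $\int K^2(u-x)\,\mathbb E[1\{Y(u)>0\}/Y(u)]\,h(u)\,du$. Since $Y(u)$ is binomial, the expectation is at most $2\,\mathbb E[1/(Y(u)+1)]\le2e^{H(u)}/(n+1)$. Also $\int he^H=e^\Lambda-1$.

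The second term is at most $\|K\|_\infty\Lambda$ in modulus. It vanishes unless all $n$ lifetimes are finite, an event of probability $(1-e^{-\Lambda})^n$. //

Thus (2.2) has MSE $O(n^{-1})$ for $h$ and for each of its delays $h(\cdot-\tau)$, $\tau\geq0$, at every positive age, exactly when $K$ reproduces $h$. No $L^2$ kernel reproduces a nonzero $h$, since (2.1) would force $\Phi_K=1$ almost everywhere.

## 3. Kernel Estimates Based on a Null Set of Frequencies

Let $S_T(x)=\sin(Tx)/(\pi x)$. This kernel discards the frequencies above $T$. We shall restore them, and subtract a singular measure that nearly cancels their contribution to the kernel.

Fix $0\le\alpha<1/2$ and $0<\sigma<1-2\alpha$. For $k\ge0$ put $\ell_k=2^{-\lceil k/\sigma\rceil}$, so that $2\le\ell_k/\ell_{k+1}\le C$. A *$k$-cell* is an interval $[m\ell_k,(m+1)\ell_k]$ with $m$ an integer.

For $j\ge0$ start from $E_{j,j}=[2^j,2^{j+1}]$. Given $E_{j,k}$, a union of $k$-cells, form $E_{j,k+1}$ by keeping one closed half of each of these cells. Define

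$$m_{j,k}=2^{k-j}1_{E_{j,k}},\qquad \Delta_{j,k}(x)=\int\{m_{j,k}(t)-m_{j,k+1}(t)\}e^{itx}\,dt .$$

**Lemma 3.1.** *The halves can be chosen so that, for some $\eta>0$ and all $k\ge j\ge0$,*

$$|\Delta_{j,k}(x)|\le C(k+1)^{1/2}\,2^{-\eta k}(1+|x|)^{-\alpha}.$$

*Proof.* The set $E_{j,k}$ has $N=2^{2j-k}/\ell_k$ cells. Summing over them,

$$\Delta_{j,k}(x)=2^{k-j}\ell_k\,\Theta(\ell_kx)\sum_m\pm\, e^{im\ell_kx},\qquad \Theta(u)=\int_0^{1/2}e^{iut}dt-\int_{1/2}^1e^{iut}dt,$$

where the signs record which halves are kept.

For any $N$ distinct integers $m$ in $[0,Q]$, $Q\ge2$, there are signs with $\sup_u|\sum\pm e^{imu}|\le C(N\log Q)^{1/2}$ [Salem and Zygmund (1954)]. Here $Q=2^{j+1}/\ell_k$, so $\log Q\le C(k+1)$. Moreover $|\Theta(u)|\le\min(1,4/|u|)$, which gives $|\Theta(\ell_kx)|\le5\ell_k^{-\alpha}(1+|x|)^{-\alpha}$. Hence

$$|\Delta_{j,k}(x)|\le C(k+1)^{1/2}\,2^{k/2}\ell_k^{1/2-\alpha}(1+|x|)^{-\alpha},$$

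and we may take $2\eta=(1-2\alpha)/\sigma-1$. //

Fix such a choice. The compact set $E_j=\bigcap_kE_{j,k}$ is null and meets every cell of every $E_{j,k}$. For $J\ge0$ define

$$E^J=\bigcup_{j\ge J}\big(E_j\cup(-E_j)\big),\qquad K_J=S_{2^J}+\frac1\pi\sum_{j\ge J}\sum_{k\ge j}\operatorname{Re}\Delta_{j,k}.\tag{3.1}$$

The set $E^J$ is closed and null. Let $\mathcal H_J$ be the class of failure rates with $\Phi_h=0$ on $E^J$.

**Theorem 3.2.** *The function $K_J$ is a continuous kernel of decay $\alpha$, and:*

*(i) $\sup_x(1+|x|)^\alpha|K_J(x)-S_{2^J}(x)|\to0$ as $J\to\infty$;*

*(ii) $\int_{-A}^AK_J\to1$ as $A\to\infty$;*

*(iii) $K_J$ reproduces every $h\in\mathcal H_J$. Consequently, for each $\Lambda_0<\infty$ its estimator satisfies*

$$\sup_{h\in\mathcal H_J,\ \int h\le\Lambda_0}\ \sup_x\ \mathbb E[\hat h(n,x)-h(x)]^2=O(n^{-1}).$$

*Proof.* The first assertion and (i) follow from Lemma 3.1, because $\sum_k(k+1)^{3/2}2^{-\eta k}<\infty$.

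For (ii), note that

$$\int_{-A}^A\Delta_{j,k}=2\operatorname{Im}\int(m_{j,k}-m_{j,k+1})(t)\,t^{-1}e^{iAt}\,dt\to0\quad\text{as }A\to\infty .$$

On $[2^j,2^{j+1}]$ the function $1/t$ agrees with the transform of a function whose $L^1$ norm is at most $C$; dilate the case $j=0$. The integral is therefore bounded by $C\|\Delta_{j,k}\|_\infty$, and we may pass to the limit term by term in (3.1).

For (iii), the mass of a $k$-cell does not change after stage $k$. So $m_{j,k}(t)\,dt$ converges weakly, as $k\to\infty$, to a measure $\mu_j$ on $E_j$. If the outer sum in (3.1) is restricted to $j<N$, the formula telescopes to

$$S_{2^N}(x)-\frac1\pi\sum_{J\le j<N}\int\cos(tx)\,\mu_j(dt).$$

The last sum has zero convolution with $h$, since $\Phi_h=0$ on $E^J$. Hence $S_{2^N}*h\to K_J*h$ uniformly. But $S_{2^N}*h\to h$ as tempered distributions, so $K_J*h=h$. Now apply Lemma 2.3. //

### 3.1 Proper lifetime distributions

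Suppose that $f\in\mathcal H_J$ has integral one, and regard it as the *density* of a lifetime with distribution function $F$. By (iii), $\hat f(x)=n^{-1}\sum_iK_J(X_i-x)$ is exactly unbiased for $f(x)$, with variance at most $\|K_J\|_\infty^2/n$.

If $F(x)<1$, the failure rate $\lambda(x)=f(x)/(1-F(x))$ is estimated with MSE $O(n^{-1})$ by $W\hat f(x)$, where $W=(n+1)/(Y(x)+1)$. Indeed, the error is $W\{\hat f(x)-\lambda(x)/W\}$. The expression in braces has fourth moment $O(n^{-2})$, and the binomial law gives $\mathbb EW^4\le24(1-F(x))^{-4}$. The claim follows from the Cauchy–Schwarz inequality.

## 4. Existence of Failure Rates in the Class

We must still show that $\mathcal H_J$ contains more than the zero function. Let $0\le\alpha<1$ and $0<\gamma<1$ satisfy

$$(1-\alpha)(1-\gamma)>\tfrac12,\qquad\text{or equivalently}\qquad\frac{\gamma}{1-\gamma}<1-2\alpha .\tag{4.1}$$

Take any $r$ with

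$$\frac{\gamma}{(1-\gamma)(1-2\alpha)}<r<1 .\tag{4.2}$$

We can then choose $\sigma<1-2\alpha$ and $\beta$ with $\gamma/(1-\gamma)<\beta<\sigma r$. This $\sigma$ is the one used in Section 3. Next choose $\theta\in(r,1)$ so close to one that $\rho:=(1+\beta-\theta)/\sigma<r$. Finally choose $\kappa\in(0,1/2)$ with $\theta(\pi/2+\kappa)<\pi/2$.

Write $z=t+iy$, and define

$$D(z)=\operatorname{dist}(z,E^J),\qquad d(t)=\min(1,D(t)),\qquad\Omega=\{z:y\ge-\kappa d(t)\}\setminus E^J .$$

In this section constants do not depend on $J$, and $\varepsilon_J$ denotes quantities that tend to zero as $J\to\infty$.

**Lemma 4.1.** *There is a function $\psi_J$, analytic in a neighbourhood of $\Omega$, with $\psi_J(-\bar z)=\overline{\psi_J(z)}$, such that for $z\in\Omega$*

$$\operatorname{Re}\psi_J(z)\ge c\{D(z)^{-\beta}-1\}-\varepsilon_J(1+|t|)^r,\tag{4.3}$$

$$|\psi_J(z)|\le\varepsilon_J(1+|t|)^r\qquad\text{if }D(z)\ge1 .\tag{4.4}$$

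*Proof.* For all $k\ge j\ge J$ and each cell of $E_{j,k}$, choose a point $a\in E_j$ in that cell. Place mass $\ell_k^{\theta-\beta}$ at $a$ and at $-a$, and let $\nu$ be the sum of all these masses.

An interval $[m,m+1]\subset[2^j,2^{j+1}]$ with integer endpoints contains $2^{j-k}/\ell_k$ cells of $E_{j,k}$. Over all $k$, these cells contribute mass

$$\sum_{k\ge j}2^{j-k}\ell_k^{\theta-\beta-1}\le C\sum_{k\ge j}2^{j-k}2^{k\rho}\le C2^{j\rho}.$$

For $|m|\ge2^J$ we have $|m|^\rho\le2^{-J(r-\rho)}(1+|t|)^r(1+|t-m|)^r$. Since $r<\theta$, summing over $m$ gives

$$\int(1+|t-a|)^{-1-\theta}\,\nu(da)\le\varepsilon_J(1+|t|)^r.\tag{4.5}$$

Using principal branches, put

$$b(w)=(-iw)^{-\theta}-(1-iw)^{-\theta},\qquad\psi_J(z)=\int b(z-a)\,\nu(da).$$

Let $z\in\Omega$, $a\in E^J$ and $w=z-a$. Then $|\arg(-iw)|\le\pi/2+\kappa$ and $\operatorname{Re}(1-iw)\ge1/2$. By the choice of $\kappa$, and the formula $b(w)=\theta\int_0^1(u-iw)^{-1-\theta}du$,

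$$\operatorname{Re}b(w)\ge c|w|^{-\theta}-2,\qquad\text{and}\qquad|b(w)|\le C(1+|t-a|)^{-1-\theta}\ \text{ if }|w|\ge1 .$$

The branch cuts run vertically downward from $E^J$ and miss $\Omega$. By (4.5), the integral defining $\psi_J$ converges locally uniformly off the cuts, so $\psi_J$ is analytic there. Its symmetry follows from that of $\nu$. The same bounds give (4.4), and also

$$\operatorname{Re}\psi_J(z)\ge c\int_{|z-a|\le2}|z-a|^{-\theta}\,\nu(da)-\varepsilon_J(1+|t|)^r.\tag{4.6}$$

If $D(z)>1$, then (4.6) gives (4.3). Otherwise let a point of $E^J$ nearest to $z$ belong to $\pm E_j$, so that $2^j\le1+|t|$. There are two cases.

- If $D(z)>\ell_j$, then $D(z)^{-\beta}\le C2^{j\rho}\le\varepsilon_J(1+|t|)^r$, and (4.3) follows from (4.6).
- If $\ell_{k+1}<D(z)\le\ell_k$ with $k\ge j$, then $\nu$ has mass at least $\ell_k^{\theta-\beta}$ within distance $2\ell_k$ of $z$. The integral in (4.6) is then at least $c\ell_k^{-\beta}\ge cD(z)^{-\beta}$. //

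Fix $\delta>0$, and let $s$ be the tempered stable density with transform

$$\Phi_s(z)=\exp\{\delta-\delta(1-iz)^r\}.$$

It is $e^{\delta-x}$ times a one-sided stable density. Thus it is continuous, zero for $x\le0$, positive for $x>0$, and $O(e^{-x})$. For $y\ge-1/2$ we have $|\Phi_s(z)|\le Ce^{-c|z|^r}$. Put $\omega(x)=\exp(-2x^\gamma)$ for $x\ge0$, and $\omega(x)=0$ for $x<0$.

**Lemma 4.2.** *Let $L\ge1$. For large $J$ there is a real continuous $p_J\in L^1_+$ such that $\Phi_{p_J}=0$ on $E^J$, $|\Phi_{p_J}(t)|\le Ce^{-c|t|^r}$, and*

$$|p_J(x)-s*s(x)|\le\varepsilon_J\,\omega(x)\,1\{x>L\}.$$

*Proof.* Put $U_J=e^{-\psi_J}\Phi_s$ on $\Omega$, and $U_J=0$ on $E^J$. By (4.3), for large $J$,

$$|U_J(z)|\le C\exp\{-c|z|^r-cD(z)^{-\beta}\}.$$

In particular $U_J$ is continuous on $\Omega\cup E^J$. The function $u_J(x)=(2\pi)^{-1}\int U_J(t)e^{-itx}dt$ is real and continuous. Moving the line of integration upward shows that $u_J(x)=0$ for $x\le0$.

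For $x>0$, use Cauchy's theorem to replace each interval complementary to $E^J$ by the path $z=t-i\kappa d(t)$ beneath it. On this path $D(z)\le2d(t)$ whenever $d(t)<1$. Hence

$$|u_J(x)|\le C\int\exp\{-c|t|^r-c\,d(t)^{-\beta}-\kappa x\,d(t)\}\,dt\le C\exp\{-cx^{\beta/(1+\beta)}\}.$$

So $u_J\in L^1_+$, with transform $U_J$. By (4.4) and dominated convergence, $u_J\to s$ uniformly. Since $\beta/(1+\beta)>\gamma$, these two facts give

$$|u_J-s|\le\varepsilon_J\,\omega .\tag{4.7}$$

This does not control the sign of $u_J$ near the origin, where $s$ is very small. We therefore undo the factor $e^{-\psi_J}$ on $[0,L]$. Define the real continuous function

$$v_J(x)=\frac1{2\pi}\int_{\operatorname{Im}z=1}e^{\psi_J(z)}\Phi_s(z)e^{-izx}\,dz .$$

By (4.4), the arguments just used show that $v_J(x)=0$ for $x\le0$ and that $v_J\to s$ uniformly on $[0,L]$. The functions $e^{-x}u_J(x)\in L^1$ and $e^{-x}v_J(x)\in L^2$ have transforms whose product is $\Phi_s(t+i)^2$. Therefore $u_J*v_J=s*s$.

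Let $w_J$ equal $v_J$ on $[0,L]$ and $s$ elsewhere, and put $p_J=u_J*w_J$. Since all these functions vanish on the negative axis, $p_J=s*s$ on $(-\infty,L]$. Next,

$$p_J-s*s=(u_J-s)*w_J+s*(w_J-s).$$

We have $\omega(x-y)\le\omega(x)/\omega(y)$ for $0\le y\le x$. Also $s\le C\omega$, $\int_0^\infty|w_J|/\omega\le C$ and $\int_0^\infty|w_J-s|/\omega\to0$. With (4.7), this gives $|p_J-s*s|\le\varepsilon_J\omega$. The assertions about the transform follow from $\Phi_{p_J}=U_J\Phi_{w_J}$. //

**Theorem 4.3.** *Assume (4.1) and (4.2). Let $G$ be a nonzero finite positive measure on $[0,\infty)$, and suppose that $g=s*s*G$ satisfies*

$$g(x-y)\le Ce^{y^\gamma}g(x)\qquad(x\ge1,\ y\ge0).\tag{4.8}$$

*Let $L\ge1$ and $0<\varepsilon<1$. Then for all large $J$ there is an $h\in\mathcal H_J$ with*

$$h=g\ \text{ on }[0,L],\qquad(1-\varepsilon)g\le h\le(1+\varepsilon)g,\qquad|\Phi_h(t)|\le Ce^{-c|t|^r}.$$

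*Proof.* Take $h=p_J*G$. Only the two-sided bound for $x>L$ needs proof. For $x\ge1$ we have $s*s*\omega(x)\ge\omega(x)\int_0^1s*s$. Lemma 4.2 therefore gives

$$|h-g|\le C\varepsilon_J\,\omega*s*s*G=C\varepsilon_J\,\omega*g .$$

By (4.8), $\omega*g(x)\le Cg(x)\int_0^\infty e^{-y^\gamma}dy$ for $x\ge1$. //

For instance, take $G(dx)=e^{-x^\gamma}dx$. Subadditivity of $x^\gamma$ gives $g(x)\le Ce^{-x^\gamma}$ for $x\ge0$, while $g(x)\ge e^{-x^\gamma}\int_0^1s*s$ for $x\ge1$. So (4.8) holds, and for large $J$ the class $\mathcal H_J$ contains a failure rate with

$$ce^{-x^\gamma}\le h(x)\le Ce^{-x^\gamma}\quad(x\ge1),\qquad|\Phi_h(t)|\le Ce^{-c|t|^r}.\tag{4.9}$$

The class is closed under convolution with any finite positive measure on $[0,\infty)$. It is infinite-dimensional, because the delays of a nonzero integrable function are linearly independent.

## 5. Lower Bounds for Kernels and for the MSE

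We first show that (4.1) cannot be relaxed. The following lemma is Hardy's (1917) uniqueness argument for the moment problem.

**Lemma 5.1.** *If a nonzero failure rate $g$ has a tail of index $1/2$, then each real zero of $\Phi_g$ has finite order. Hence a bounded interval contains only finitely many zeros.*

*Proof.* The function $\Phi_g$ is infinitely differentiable. At a zero $t_0$ of infinite order we have $\int x^me^{it_0x}g(x)\,dx=0$ for all $m\ge0$. The function $z\mapsto\int_0^\infty\cos(z\sqrt x)e^{it_0x}g(x)\,dx$ is analytic in a strip about the real axis, and all its derivatives at $0$ vanish. It is therefore zero. Substituting $x=y^2$ and using uniqueness of the cosine transform gives $g=0$. Finally, zeros of finite order are isolated. //

**Theorem 5.2.** *Let $0\le\alpha<1$ and $0<\gamma<1$. If a kernel of decay $\alpha$ reproduces a nonzero failure rate $h$ with a tail of index $\gamma$, then (4.1) holds.*

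*Proof.* By dilation, choose a Schwartz function $\varphi$ with compactly supported transform, $\|\varphi\|_1=1$ and $\varphi(0)>3\|K\|_\infty$. Put $U=\varphi-K*\varphi$. Then $U*h=0$, and

$$|U(0)|>2\|K\|_\infty,\qquad\limsup_{|x|\to\infty}|U(x)|\le\|K\|_\infty,\qquad|U(x)|\le C(1+|x|)^{-\alpha}.\tag{5.1}$$

The distribution $\Phi_U$ has compact support $Z$. Since $\Phi_h$ is smooth and $\Phi_h\Phi_U=0$, we have $\Phi_h=0$ on $Z$.

If $Z$ were finite, the bounded function $U$ would be a finite linear combination of exponentials $e^{-itx}$. It would then be almost periodic, contrary to (5.1). So $Z$ is infinite, and Lemma 5.1 gives $\gamma<1/2$. This settles the case $\alpha=0$.

Now put $\beta_0=\gamma/(1-\gamma)<1$, and suppose that $\beta_0\ge1-2\alpha$. Decreasing $\alpha$, we may assume that $\beta_0=1-2\alpha$, with $0<\alpha<1/2$.

The set $Z$ has no isolated point $t_0$. Otherwise the convolution of $U$ with a suitable Schwartz function would be a nonzero polynomial times $e^{-it_0x}$, and would also tend to zero at infinity. It follows that all derivatives of $\Phi_h$ vanish on $Z$.

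The tail condition gives $|\Phi_h^{(m)}|\le C^{m+1}(m!)^{1/\gamma}$. Write $d_Z(t)=\operatorname{dist}(t,Z)$. Taylor's formula at a nearest point of $Z$ yields

$$|\Phi_h(t)|\le\inf_m C^{m+1}d_Z(t)^m(m!)^{1/\beta_0}\le C\exp\{-c\,d_Z(t)^{-\beta_0}\}.$$

By (2.1), $Z$ is null and $d_Z^{-\beta_0}$ is locally integrable. The measure of $Z_\ell=\{d_Z\le\ell\}$ therefore satisfies

$$|Z_\ell|\le\ell^{\beta_0}\int_{Z_\ell}d_Z^{-\beta_0}=o(\ell^{\beta_0})\qquad(\ell\to0).$$

Take a Schwartz function $\chi$ with $\chi(0)=1$ and transform supported in $[-1,1]$. The transform of $U_\ell(x)=U(x)\chi(\ell x)$ is supported in $Z_\ell$, and $\|U_\ell\|_2^2\le C\ell^{2\alpha-1}=C\ell^{-\beta_0}$. Fourier inversion and the Cauchy–Schwarz inequality give $|U(0)|^2\le|Z_\ell|\,\|U_\ell\|_2^2\to0$. This contradicts (5.1). //

To treat arbitrary estimators we need perturbations that respect a given bound on the transform. We use the following theorem of Nyman (1950); see also Dales (2000, Section 4.7).

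> *A linear subspace of $L^1_+$ that is invariant under delays is dense if its transforms have no common zero in $\operatorname{Im}z\ge0$, and there is no interval $(0,a)$ on which all its members vanish almost everywhere.*

**Lemma 5.3.** *Let $g$ be as in Lemma 5.1, with $0$ in its support, and let*

$$V=\{v\in L^1_+:\ |\Phi_v|\le C_v|\Phi_g|\text{ on }\mathbb R\text{ for some constant }C_v\}.$$

*For every real $w\in L^1_+$ and every $\varepsilon>0$, there are arbitrarily large $\tau$ for which some real $v\in V$ satisfies $\|v-w+w(\cdot-\tau)\|_1<\varepsilon$.*

*Proof.* Suppose that $u\in L^1_+$ has all absolute moments and that $\Phi_u(a)=0$, where $\operatorname{Im}a\ge0$. Then $\Phi_u(z)/(z-a)$ is the transform of $i\int_x^\infty e^{ia(y-x)}u(y)\,dy$, $x\ge0$, which again has all moments. We can therefore remove the zero by multiplying $\Phi_u$ by $(z+i)/(z-a)=1+(a+i)/(z-a)$.

Let $t_1,\dots,t_N$ be the zeros of $\Phi_g$ in $[-T,T]$, listed with multiplicity. Remove them in this way to obtain $g_T$, and define $V_T$ like $V$, with $g_T$ in place of $g$. The spaces $V_T$ contain $V$, increase with $T$, and are invariant under delays.

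The transforms of the $g_T$ have no common real zero. Removing a nonreal zero from $\Phi_g$, as often as it occurs, gives a member of $V$, so there is no common nonreal zero either. Also $g\in V$. By Nyman's theorem there are $T$ and $w'\in V_T$ with $\|w-w'\|_1<\varepsilon/4$.

Fix this $T$, and put $u=w'-w'(\cdot-\tau)$. For $\eta>0$ let $e_l(x)=\eta e^{-\eta x-it_lx}$, $x\ge0$. Define $v\in L^1_+$ by

$$\Phi_v(t)=\Phi_u(t)\prod_{l=1}^N\{1-\Phi_{e_l}(t)\}=\Phi_u(t)\prod_{l=1}^N\frac{t-t_l}{t-t_l+i\eta}.$$

Then $v\in V$, and $\|v-u\|_1\le2^N\sum_l\|u*e_l\|_1$. Comparing $u*e_l$ with $\Phi_u(t_l)e_l$ gives

$$\|u*e_l\|_1\le\|w'\|_1\,|1-e^{it_l\tau}|+2\int|u(y)|(1-e^{-\eta y})\,dy .$$

By Dirichlet's approximation theorem, there are arbitrarily large $\tau$ that make the first term as small as we please for all $l$. With $\tau$ fixed, the second term tends to zero with $\eta$. Thus we can arrange that $\|v-u\|_1<\varepsilon/2$. Finally, $\operatorname{Re}v\in V$ because $|\Phi_g|$ is even. //

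**Theorem 5.4.** *If $\mathcal C(M)$ contains a nonzero failure rate $g$ with a tail of index $1/2$, then $nR_n(M,x_0)\to\infty$ for every $x_0>0$.*

*Proof.* Translation does not change $|\Phi_g|$, so we may assume that $0$ is in the support of $g$. Let $q$ be the convolution of $g$ with the uniform density on $[0,2x_0]$. Then $|\Phi_q|\le|\Phi_g|$, and $q\ge c_0>0$ on $I=[x_0/2,2x_0]$.

Let $B>0$ be arbitrary. Choose a continuous $\varphi\ge0$, supported in $[x_0/2,3x_0/2]$, with $\|\varphi\|_2=1$ and $\varphi(x_0)>B+1$. Let $w$ be the uniform density on an interval $[0,a]$ so short that $\varphi_1=w*\varphi$ is supported in $I$ and $\varphi_1(x_0)>B+1$. Note that $\|\varphi_1\|_2\le1$.

Apply Lemma 5.3 with $\varepsilon=1/\|\varphi\|_\infty$ and $\tau>2x_0$. We obtain a real $v=w-w(\cdot-\tau)+\xi$ in $V$, with $\|\xi\|_1<\varepsilon$. Define

$$\zeta=v*\varphi=\varphi_1-\varphi_1(\cdot-\tau)+\xi*\varphi,\qquad h_0=\tfrac16\big\{q+q(\cdot-\tau)+\varepsilon^{-1}|\xi|*q\big\}.$$

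Then $\zeta\in V$, $\zeta(x_0)>B$, and $|\Phi_{h_0}|\le|\Phi_g|/2$.

We have $h_0\ge c_0/6$ on $I\cup(I+\tau)$. Since $\varphi\le q/(\varepsilon c_0)$, we also have $|\xi*\varphi|\le6h_0/c_0$. Hence $|\zeta|$ is bounded by a multiple of $h_0$, and, with $0/0=0$,

$$\Big(\int\zeta^2/h_0\Big)^{1/2}\le2(6/c_0)^{1/2}+6\|g\|_1^{1/2}/c_0=:C_0 .$$

The constant $C_0$ does not depend on $B$. For large $n$, both $h_0$ and $h_1=h_0+n^{-1/2}\zeta$ belong to $\mathcal C(M)$. The Kullback–Leibler divergence between the corresponding laws of the sample is

$$n\int\Big(h_1\log\frac{h_1}{h_0}-h_1+h_0\Big)e^{-H_1}\le n\int\frac{(h_1-h_0)^2}{h_0}\le C_0^2 .$$

When the divergence is at most $C_0^2$, every test has error probability at least $e^{-C_0^2}/4$ under one of the two laws [Tsybakov (2009, Theorem 2.2)]. The two values at $x_0$ differ by more than $Bn^{-1/2}$. Therefore $\liminf_n nR_n(M,x_0)\ge B^2e^{-C_0^2}/16$, and $B$ was arbitrary. //

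**Corollary 5.5.** *If $M$ is even and nonincreasing on $[0,\infty)$, and $\mathcal C(M)\ne\{0\}$, then $nR_n(M,x_0)\to\infty$ for every $x_0>0$.*

*Proof.* We use the construction of Ingham (1934). By (2.1), $M$ is positive, and $\Psi(t)=\log\{M(1)/M(t)\}$ satisfies $\int_1^\infty\Psi(t)t^{-2}dt<\infty$. For $m\ge1$ put $a_m=\inf\{t\ge1:\Psi(t)\ge m\}$, omitting infinite values. Then $\sum1/a_m\le\int_1^\infty\Psi(t)t^{-2}dt$.

Add independent uniform variables, one on each interval $[0,2e/a_m]$ and two on $[0,1]$. The sum has a continuous density $g$ with compact support. For $t\ge1$, at least $\Psi(t)-1$ factors of $\Phi_g(t)$ have modulus at most $1/e$. Hence $M(1)g/e\in\mathcal C(M)$, and Theorem 5.4 applies. //

## 6. A Comparison of the Upper and Lower Bounds

Theorem 3.2, the failure rate (4.9) and Theorem 5.2 combine to give the following.

**Theorem 6.1.** *Let $0\le\alpha<1$ and $0<\gamma<1$. Some kernel of decay $\alpha$ reproduces some nonzero failure rate with a tail of index $\gamma$ if and only if*

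$$(1-\alpha)(1-\gamma)>\tfrac12 .$$

Taking $\alpha$ near $1/2$ and $\gamma$ small gives a reproducing kernel in $L^q$ for any prescribed $q>2$. Taking $\alpha=0$ gives the range $\gamma<1/2$, and no other method of estimation enlarges this range.

**Theorem 6.2.** *Let $\gamma>0$ and $x_0>0$. The following are equivalent:*

*(i) there is a bound $M$ such that $\mathcal C(M)$ contains a nonzero failure rate with a tail of index $\gamma$, and $R_n(M,x_0)=O(n^{-1})$;*

*(ii) $\gamma<1/2$.*

*When (ii) holds, one may take $M(t)=Ce^{-c|t|^r}1\{t\notin E\}$, with suitable $C,c>0$, $r<1$ and a closed null set $E$. The rate is then attained uniformly in $x_0$ by a single kernel.*

*Proof.* If $\gamma<1/2$, use (4.9) and Theorem 3.2 with $\alpha=0$, $E=E^J$ and $\Lambda_0=M(0)$. If $\gamma\ge1/2$, a tail of index $\gamma$ is also a tail of index $1/2$, and Theorem 5.4 applies. //

The bound in Theorem 6.2 agrees almost everywhere with an exponential bound of the kind used by SW. For the latter, $nR_n\to\infty$ by Corollary 5.5.

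### 6.1 Examples

(i) The first example of SW is $g(x)=(2\pi)^{-1/2}x^{-3/2}e^{-1/(2x)}$, for which $|\Phi_g(t)|=e^{-|t|^{1/2}}$. By Corollary 5.5, no class $\mathcal C(M)$ containing $g$ admits the ideal rate at a positive age.

On the other hand, $g=s*s*G$ with $r=1/2$ and $\delta=2^{-1/2}$. Here $G$ is the compound Poisson law with jump intensity $(2\pi)^{-1/2}x^{-3/2}(1-e^{-x})$, as one checks from the Laplace transform $e^{-\sqrt{2\lambda}}$ of $g$. Since $g(x-y)\le C(1+y)^{3/2}g(x)$ for $x\ge1$, condition (4.8) holds for every $\gamma>0$.

Given any $\alpha<1/2$, choose $\gamma$ small enough for (4.1) and (4.2). Theorem 4.3 then gives a failure rate that equals $g$ on $[0,L]$, is within a factor $1\pm\varepsilon$ of $g$ everywhere, and is reproduced by a kernel of decay $\alpha$.

(ii) The other examples of SW are of gamma and exponential form. Their transforms have monotone moduli. By Corollary 5.5, any bound $M$ that dominates one of these moduli has $nR_n(M,x_0)\to\infty$ for all $x_0>0$.

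## 7. Concluding Remarks

SW looked for the ideal rate among alternating kernels outside $L^1$. Such kernels can attain it, but a fixed kernel must also lie outside $L^2$, and the bound on $|\Phi_h|$ cannot be monotone. Negative values of the estimate cause no difficulty, since taking its positive part cannot increase the MSE.

The prior knowledge required is much stronger than the knowledge about which SW already had reservations. The condition $\Phi_h=0$ on $E^J$ ties the fine structure of $h$ at early ages to its values far in the tail, and the estimator recovers the former from late failures. Our upper bound therefore does not cover censoring at a fixed time, and we do not propose $K_J$ for routine use.

All our bounds concern the MSE at individual ages, and we make no claim about the integrated error. Theorem 5.4 also gives no speed for the divergence of $nR_n$. The slowest divergence compatible with a given tail index $\gamma\ge1/2$ remains to be determined.
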